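# A Short Proof that HyperCube Minimizers are Unitary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube model factorizes the multiplication table of a finite group of order $n$ by minimizing a quartic objective. Huh and Jeong showed, assuming their *Perfect Alignment Conjecture*, that the minimum is $3n^2$ and that every minimizer is unitarily equivalent to the regular representation. Huh, Horesh and Jeong later removed the assumption through a spectral inequality applied to a block-cyclic matrix. We give a simpler unconditional proof. After a singular value decomposition of one factor, a single scalar identity yields both the lower bound and the unitarity of the minimizers.

## 1. Introduction

Huh (2025) introduced *HyperCube*, a regularized tensor factorization that recovers groups from their operation tables, and conjectured that its global minimizers are unitary representations. Huh and Jeong (2025) proved this under an alignment hypothesis. Their argument passes through a decomposition of the objective, shared Gram matrices, a projection equation and a rank bound.

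The closest earlier work is the unconditional proof of Huh, Horesh and Jeong (2025). It bounds the objective one table entry at a time, using a *matrix AM–GM inequality* for three matrices. To obtain that inequality, they assemble the three matrices into a $3n\times 3n$ block-cyclic matrix $M$. They then apply a separately proved spectral bound for $\operatorname{Tr}(M^3)$ in terms of the Frobenius norm of $M^2$, and translate the equality case back to the blocks. The same three-matrix cost appears, over the reals, in the single-measurement formula of Gatmiry et al. (2023). That formula expresses its minimum at a fixed product through a Schatten $2/3$-quasinorm.

In this paper, we keep the entrywise strategy of Huh, Horesh and Jeong and replace their spectral argument by the identity

$$2s^2w+w^2=(4sw-1)+2w(s-1)^2+(w-1)^2. \tag{1}$$

Here $s$ is a singular value of one factor, so the square $(s-1)^2$ measures its failure to be unitary, and the equality case can be read off directly. The contribution is this proof (Lemma 2); the theorem itself is known. The estimate preceding our use of (1) is familiar from the factorized form of the nuclear norm (Srebro et al., 2004). The final identification with the regular representation follows Huh and Jeong (2025) and is included in full.

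## 2. Setup and notation

Let $G$ be a group of order $n$ with identity $e$, and put $\delta_{abc}:=\mathbf 1\{ab=c\}$. For $X,Y\in M_n(\mathbb C)$, write

$$\langle X,Y\rangle:=\tfrac1n\operatorname{Tr}(X^\dagger Y),\qquad \|X\|^2:=\langle X,X\rangle,$$

so that unitary matrices have norm $1$. The ordinary Euclidean length of a row or column $x$ is $|x|$.

Three families of slices $A_a,B_b,C_c\in M_n(\mathbb C)$ are *feasible* if

$$\tfrac1n\operatorname{Tr}(A_aB_bC_c)=\delta_{abc}\qquad\text{for all }a,b,c\in G. \tag{2}$$

The HyperCube objective, minimized over feasible families, is

$$\mathcal H(A,B,C):=\sum_{a,b}\|A_aB_b\|^2+\sum_{b,c}\|B_bC_c\|^2+\sum_{c,a}\|C_cA_a\|^2 .$$

In the equation $ab=c$, any two elements determine the third. Hence

$$\mathcal H=\sum_{a,b\in G}f(A_a,B_b,C_{ab}),\qquad f(X,Y,Z):=\|XY\|^2+\|YZ\|^2+\|ZX\|^2. \tag{3}$$

The following statement combines the conclusions of Theorems 8 and 10 of Huh and Jeong (2025). We prove it without any alignment hypothesis.

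**Conjecture 1 (Huh, 2025)** *The minimum of $\mathcal H$ under (2) equals $3n^2$. Every minimizer has unitary slices and becomes the left-regular representation after unitary changes of basis.*

## 3. Diagonalization and Bounds

We first bound a single term of (3).

**Lemma 2 (Lower bound)** *Let $X,Y,Z\in M_n(\mathbb C)$ satisfy $\operatorname{Tr}(XYZ)=n$. Then $f(X,Y,Z)\ge3$. If equality holds, then $X$, $Y$ and $Z$ are unitary.*

**Proof** Take a singular value decomposition $Y=USV^\dagger$. Replacing $(X,Y,Z)$ by $(XU,S,V^\dagger Z)$ changes neither $f$ nor $XYZ$, so we may assume $Y=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i\ge0$.

Let $x_i$ be the $i$th column of $X$, let $z_i$ be the $i$th row of $Z$, and put $w_i:=|z_ix_i|$. Then

$$|x_i|^2+|z_i|^2\ge 2w_i,\qquad \sum_i s_iw_i\ge\Big|\sum_i s_iz_ix_i\Big|=|\operatorname{Tr}(YZX)|=n .$$

The columns of $XY$ are $s_ix_i$, the rows of $YZ$ are $s_iz_i$, and the diagonal entries of $ZX$ are $z_ix_i$. Dropping the other entries of $ZX$ and applying (1) gives

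$$
\begin{aligned}
n\,f(X,Y,Z)&\ge\sum_i\Big(s_i^2\big(|x_i|^2+|z_i|^2\big)+w_i^2\Big)\\
&\ge\sum_i\big(2s_i^2w_i+w_i^2\big)\\
&\ge 3n+\sum_i\Big(2w_i(s_i-1)^2+(w_i-1)^2\Big).
\end{aligned}\tag{4}
$$

Thus $f\ge3$. If $f=3$, then every $w_i=1$ and hence every $s_i=1$, so $Y$ is unitary. Both $f$ and $\operatorname{Tr}(XYZ)$ are invariant under cyclic permutations of $(X,Y,Z)$, so $X$ and $Z$ are unitary too. ■

The matching upper bound comes from the left-regular representation $\rho_r$, where $\rho_r(g)$ is the permutation matrix of $h\mapsto gh$.

**Lemma 3 (Upper bound)** *The slices $A_g=B_g=C_g^\dagger=\rho_r(g)$ are feasible and give $\mathcal H=3n^2$.*

**Proof** Counting fixed points gives $\operatorname{Tr}\rho_r(g)=n\,\mathbf 1\{g=e\}$. Taking $g=abc^{-1}$ yields (2). Each of the $3n^2$ products in $\mathcal H$ is unitary and contributes $1$. ■

## 4. Structure of the Minimizers

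The two bounds together give the main theorem.

**Theorem 4 (Global Minimizers are Unitary)** *The minimum of $\mathcal H$ under (2) is attained and equals $3n^2$. At every global minimizer, all slices are unitary, and in particular have norm $1$. Moreover,*

$$A_aB_b=C_{ab}^\dagger\qquad\text{for all }a,b\in G. \tag{5}$$

**Proof** By Lemma 2, each of the $n^2$ terms in (3) is at least $3$. By Lemma 3, the value $3n^2$ is attained. At a minimizer, every term therefore equals $3$, and Lemma 2 shows that every slice is unitary. Finally, (2) gives

$$\|A_aB_b-C_{ab}^\dagger\|^2=1+1-\tfrac2n\Re\operatorname{Tr}(A_aB_bC_{ab})=0. \qquad ■$$

Appendix A identifies the representation determined by (5), which completes the proof of Conjecture 1.

Huh and Jeong (2025) also announce that local minima are global under perfect alignment, although their numbered theorems concern global minimizers only. Appendix B proves that additional assertion. It plays no part in the proof of Conjecture 1.

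## 5. Conclusion and Future Work

The minimum value and the unitarity of the minimizers follow from one singular value decomposition and the completion of two squares. The argument does not use eigenvalues of non-normal matrices, block matrices or inequalities with fractional exponents. It also recovers the homogeneous bound $f\ge3|t|^{4/3}$ of Huh, Horesh and Jeong (2025), where $t=\frac1n\operatorname{Tr}(XYZ)$: for $t\neq0$, divide each factor by a cube root of $t$ and apply Lemma 2.

The Perfect Alignment Conjecture concerns all stationary points. Our proof does not need it and does not decide it. Understanding the stationary points above the minimum is a natural next step.

## Appendix A. Identifying the Regular Representation

This appendix condenses the argument of Huh and Jeong (2025, Appendix A). It uses the same textbook fact: finite-dimensional complex representations of a finite group with equal characters are isomorphic (Serre, 1977, §2.3). If both representations are unitary and $T$ is an isomorphism between them, then $T(T^\dagger T)^{-1/2}$ is a unitary isomorphism.

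**Theorem 5 (Uniqueness up to Unitary Equivalence)** *For every global minimizer $(A,B,C)$, there are unitary matrices $U,V,W$ such that*

$$UA_gV^\dagger=VB_gW^\dagger=(WC_gU^\dagger)^\dagger=\rho_r(g)\qquad\text{for all }g\in G.$$

**Proof** By Theorem 4, the slices

$$A'_g:=A_e^\dagger A_g,\qquad B'_g:=B_gB_e^\dagger,\qquad C'_g:=B_eC_gA_e$$

are unitary, satisfy (2) and (5), and have $A'_e=B'_e=I$. Setting $b=e$ in (5), and separately $a=e$, gives $A'_g=(C'_g)^\dagger=B'_g$. Call this matrix $\rho(g)$. Now (5) reads $\rho(a)\rho(b)=\rho(ab)$, so $\rho$ is a unitary representation. By (2),

$$\operatorname{Tr}\rho(g)=\operatorname{Tr}(A'_gB'_eC'_e)=n\,\mathbf 1\{g=e\}=\operatorname{Tr}\rho_r(g).$$

Hence there is a unitary $Q$ with $Q\rho(g)Q^\dagger=\rho_r(g)$ for all $g$. Take $U=QA_e^\dagger$, $V=Q$ and $W=QB_e$. ■

## Appendix B. Local Minima under Perfect Alignment

At a feasible point, the norms $\alpha_a:=\|A_a\|$, $\beta_b:=\|B_b\|$ and $\gamma_c:=\|C_c\|$ are positive. The point is *perfectly aligned* if, whenever $ab=c$,

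$$A_aB_b=\gamma_c^{-2}C_c^\dagger,\qquad B_bC_c=\alpha_a^{-2}A_a^\dagger,\qquad C_cA_a=\beta_b^{-2}B_b^\dagger. \tag{6}$$

The matrix $E$ and the constant $\kappa$ below come from Lemmas 6 and 7 of Huh and Jeong (2025). We rederive the properties that we use.

**Proposition 6 (Aligned Stationary Points are Global)** *Every perfectly aligned local minimizer or stationary point of the constrained problem is a global minimizer.*

**Proof** By Theorem 4, it suffices to show $\mathcal H\le3n^2$.

**1. Constant norms:** For $ab=c$, (6) gives

$$A_aB_bC_c=\alpha_a^{-2}A_aA_a^\dagger=\gamma_c^{-2}C_c^\dagger C_c .$$

Every pair $(a,c)$ occurs, so this is one nonzero matrix $E$, independent of the triple. Also,

$$C_cE=(C_cA_a)(B_bC_c)=(\alpha_a\beta_b)^{-2}(A_aB_b)^\dagger=(\alpha_a\beta_b\gamma_c)^{-2}C_c. \tag{7}$$

Multiplying on the left by $A_aB_b$ gives $E^2=(\alpha_a\beta_b\gamma_c)^{-2}E$. Thus $\kappa:=\alpha_a\beta_b\gamma_{ab}$ is constant. Taking the product over $b$ shows that $\alpha_a$ has a constant value $\alpha$. Likewise $\beta_b=\beta$, and hence $\gamma_c=\gamma$.

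**2. Balance:** By (6), $\mathcal H=n^2(\alpha^{-2}+\beta^{-2}+\gamma^{-2})$. The derivative of $\mathcal H$ vanishes at $t=1$ along the feasible curves $(tA,t^{-1}B,C)$ and $(A,tB,t^{-1}C)$. This forces $\alpha=\beta=\gamma$, so $\mathcal H=3n^2\kappa^{-2/3}$.

**3. Integrality:** By (6), the products $A_aB_b$, $B_bC_c$ and $C_cA_a$ depend only on $ab$, $cb^{-1}$ and $a^{-1}c$, respectively. Put $E_g:=A_gB_eC_e$, so that $E_e=E$. Then

$$E_gA_h=A_gB_eC_{h^{-1}}A_e=A_gB_hC_eA_e=E_{gh}A_e .$$

Multiplying on the right by $B_eC_e$ and using (7) gives $E_gE_h=E_{gh}E=\kappa^{-2}E_{gh}$. Therefore $P:=\frac{\kappa^2}{n}\sum_gE_g$ satisfies $P^2=P$, and (2) gives $\operatorname{Tr}P=\kappa^2>0$. The trace of an idempotent matrix is an integer, so $\kappa\ge1$ and $\mathcal H\le3n^2$. ■
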